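# A SHORT ANALYSIS OF THE THREE-POINT METHOD WITH AN INEXACT RANDOM COMPARISON ORACLE

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the complexity bounds for the stochastic three-point method when the oracle may overlook an improving point, with a constant, sigmoid or noisy sigmoid probability of success. The improvement offered to the oracle is never negative. Using this fact before smoothness reduces all three oracles to one number, a lower bound $q$ on the probability of success. The main convex bound, two further convex bounds and the strongly convex bound then follow from a one-line comparison of a sum with an integral. Both non-convex bounds follow from one telescoping sum. We recover the known stepsizes and constants. For the noisy oracle, the proof also lowers the cost of inexactness from $1/q^2$ to $1/q$.

**Keywords:** zero-order optimization · stochastic three-point method · comparison oracle · drift analysis

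## 1 Introduction

When an objective is judged by a person, one can often learn which of several options is best without learning any function values. The stochastic three-point method (STP) of Bergou et al. (2020) suits this situation. It compares the current point with two points on a random line through it and keeps the best. Later work added momentum (Gorbunov et al., 2020) and established almost sure rates (El Bakkali El Kadi & Saadi, 2025).

Human comparisons are unreliable. Chayti et al. (2025) and El Bakkali El Kadi et al. (2026) analyse random search with feedback that can send the method uphill. Richtárik & Mahran (2026) treat noisy comparisons by majority votes within a different algorithm. We consider the model of Anonymous (n.d.), called the *source paper* below, in which an error leaves the current point unchanged.

The source paper proves six complexity theorems for three such oracles. Its primary result, Theorem 16, concerns convex functions and a constant stepsize. The simplest proof we know for these oracles is the one given there, which adapts that of Bergou et al. (2020). It establishes three descent lemmas, carries two oracle constants through the analysis, and treats each stepsize rule separately. We prove the primary result and its five companions with fewer steps, using no result from either paper.

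### 1.1 Contributions

**One descent lemma with one oracle constant.** We remove the oracle while its probability of success still multiplies a nonnegative quantity. Only a lower bound on that probability is needed. The second constant of the source paper turns out to be an overestimate of the smoothness constant.

**Two summations for six theorems.** One weighted sum covers the non-convex case, and one integral covers everything else.

**The same or stronger conclusions.** The earlier bounds are the case of one particular parameter choice. Another choice improves them for the noisy oracle. Two hypotheses must be read as the earlier proofs use them: the normalization of the directions and the norm in the definition of strong convexity. Appendix A.2 shows that the printed statements are false otherwise.

**Origin of the ingredients.** The stepsize rules and the local estimates from smoothness and convexity come from Bergou et al. (2020). Bounding progress by a success probability times a gain is routine in drift analysis (Lengler, 2020), and El Bakkali El Kadi et al. (2026) also write progress using an acceptance indicator. Lemma 10 is a deterministic form of the variable drift theorem (Mitavskiy et al., 2009; Johannsen, 2010), whose integral already appears in Karp et al. (1988). Averaging with increasing weights to avoid a logarithm, as in Theorem 9, is familiar from Lacoste-Julien et al. (2012). Our contribution is the shorter proof assembled from these ideas.

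## 2 Problem statement

### 2.1 Notation

We minimize $f:\mathbb R^n\to\mathbb R$, whose minimum is $f^*=f(x^*)$. Directions are drawn from a distribution $\mathcal D$, with an associated norm $\|\cdot\|_{\mathcal D}$ and dual norm $\|\cdot\|_{\mathcal D}^*$. For iterates $x^k$ and directions $s_k$, put

$$F_k=f(x^k)-f^*,\qquad r_k=\mathbb E[F_k],\qquad g_k=\mathbb E\|\nabla f(x^k)\|_{\mathcal D},\qquad d_k=|\langle\nabla f(x^k),s_k\rangle|.$$

The starting point $x^0$ is deterministic, and we exclude the trivial case $r_0=0$. Throughout, $\varepsilon>0$ and $K$ is a nonnegative integer.

### 2.2 Assumptions

**Assumption 1.** We have $\gamma_{\mathcal D}:=\mathbb E_{s\sim\mathcal D}\|s\|_2^2\in(0,\infty)$, and for some $\mu>0$,

$$\mathbb E_{s\sim\mathcal D}|\langle g,s\rangle|\ge\mu\|g\|_{\mathcal D}\qquad\text{for all }g\in\mathbb R^n.\tag{1}$$

**Assumption 2.** The gradient of $f$ is $L$-Lipschitz in the Euclidean norm, with $L>0$.

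Integrating the gradient along a segment gives

$$|f(x+h)-f(x)-\langle\nabla f(x),h\rangle|\le\tfrac L2\|h\|_2^2.\tag{2}$$

We fix **any** number $M\ge\gamma_{\mathcal D}L$. The next three assumptions apply only where they are named.

**Assumption 3.** Almost surely, $\|s\|_2=1$ for $s\sim\mathcal D$.

**Assumption 4.** The function $f$ is convex, and $R:=\sup\{\|x-x^*\|_{\mathcal D}^*:f(x)\le f(x^0)\}$ is finite.

**Assumption 5.** For some $\lambda>0$ and all $x,y$,

$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\lambda2\big(\|y-x\|_{\mathcal D}^*\big)^2.$$

### 2.3 The model

Let $\mathcal H_k$ be the history up to the construction of $x^k$. The method draws $s_k\sim\mathcal D$ independently of $\mathcal H_k$ and selects a bounded stepsize $\alpha_k\ge0$ determined by $(\mathcal H_k,s_k)$. Let $y^k$ minimize $f$ over $\{x^k,\ x^k+\alpha_ks_k,\ x^k-\alpha_ks_k\}$. The *gain* on offer is

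$$G_k=f(x^k)-f(y^k)\ge0.$$

If the oracle succeeds, we write $B_k=1$ and set $x^{k+1}=y^k$. Otherwise $B_k=0$ and $x^{k+1}=x^k$. Thus

$$F_k-F_{k+1}=B_kG_k\ge0.\tag{3}$$

In particular, $F_k$ and $r_k$ are nonincreasing and lie in $[0,r_0]$. Taking $h=-\nabla f(x^k)/L$ in (2) gives $\|\nabla f(x^k)\|_2^2\le2Lr_0$. Hence all stepsizes used below are bounded and all expectations are finite.

## 3 One condition for the three oracles

We use a single property of the oracle.

**Assumption 6.** There is $q>0$ such that $\mathbb P(B_k=1\mid\mathcal H_k,s_k)\ge q$ for all $k$.

### 3.1 Constant and sigmoid probabilities

The first oracle of the source paper succeeds with a constant probability $p>0$, so $q=p$. The other two succeed with probability

$$p_k=\big(1+e^{-G_k+\delta+\xi_k}\big)^{-1},\qquad\text{where}\quad\mathbb E[e^{\xi_k}\mid\mathcal H_k,s_k]\le e^{\sigma^2/2}.\tag{4}$$

Here $\delta$ is a deterministic bias and $\xi_k$ is random noise. The moment bound holds for centred $\sigma$-sub-Gaussian noise independent of the history and the direction. This is the setting of the source paper, which uses the independence in its equation (20). The noise-free sigmoid is the case $\delta=\sigma=\xi_k=0$.

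**Lemma 7.** The oracle (4) satisfies Assumption 6 with $q=(1+e^{\delta+\sigma^2/2})^{-1}$. Without noise, this gives $q=1/2$.

### 3.2 The descent inequality

Assumptions 1, 2 and 6 are in force in all remaining statements about the method.

**Lemma 8.** For every $k$,

$$r_k-r_{k+1}\ge q\,\mathbb E\big[\alpha_kd_k-\tfrac L2\alpha_k^2\|s_k\|_2^2\big].\tag{5}$$

If $\alpha_k$ is determined by $\mathcal H_k$ alone, then

$$r_k-r_{k+1}\ge q\,\mathbb E\big[\mu\alpha_k\|\nabla f(x^k)\|_{\mathcal D}-\tfrac M2\alpha_k^2\big].\tag{6}$$

All proofs are in Appendix A.1.

## 4 Stepsizes and convergence estimates

### 4.1 Non-convex

Decreasing and fixed stepsizes are covered by the same inequality.

**Theorem 9 (Nonincreasing stepsize).** Let $\alpha_0\ge\dots\ge\alpha_K>0$ be deterministic. Put $N=K+1$ and $S=\sum_{k=0}^K\alpha_k^{-2}$. Then

$$\mu\min_{0\le k\le K}g_k\le\frac{r_0}{q\alpha_K^3S}+\frac M2\sqrt{\frac NS}.\tag{7}$$

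In particular, $\min_{0\le k\le K}g_k\le\varepsilon$ in each of the following cases:

(a) $\alpha_k=\dfrac{\alpha_0}{\sqrt{k+1}}$ and $K+1\ge\dfrac{2}{\mu^2\varepsilon^2}\Big(\dfrac{\sqrt2\,r_0}{q\alpha_0}+\dfrac{M\alpha_0}2\Big)^2$;

(b) $\alpha_k=\alpha_0<\dfrac{2\mu\varepsilon}M$ and $K+1\ge\dfrac{r_0}{q\alpha_0(\mu\varepsilon-M\alpha_0/2)}$.

The threshold in (a) is smallest at $\alpha_0=8^{1/4}\sqrt{r_0/(qM)}$, where it equals $4\sqrt2Mr_0/(q\mu^2\varepsilon^2)$. The threshold in (b) is smallest at $\alpha_0=\mu\varepsilon/M$, where it equals $2Mr_0/(q\mu^2\varepsilon^2)$.

### 4.2 Convex

The following lemma supplies every remaining iteration count.

**Lemma 10.** Let $r_0\ge\dots\ge r_K>\varepsilon$, and let $\varphi$ be positive and nondecreasing on $[\varepsilon,r_0]$. If $r_k-r_{k+1}\ge\varphi(r_k)$ for all $k<K$, then

$$K<\int_\varepsilon^{r_0}\frac{du}{\varphi(u)}.$$

Its first application is the main theorem.

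**Theorem 11 (Constant stepsize).** Under Assumption 4, take $\alpha_k=\mu\varepsilon/(MR)$. Then $r_K\le\varepsilon$ whenever

$$K\ge\frac{MR^2}{q\mu^2\varepsilon}\log\frac{2r_0}\varepsilon.$$

The next two rules avoid the logarithm by using function values, as they do in the source paper.

**Theorem 12 (Variable stepsize).** Under Assumption 4, take $\alpha_k=cF_k$ with $0<c<2\mu/(MR)$, and put $a=q(\mu c/R-Mc^2/2)$. Then $r_K\le\varepsilon$ whenever

$$K\ge\frac1a\Big(\frac1\varepsilon-\frac1{r_0}\Big).$$

**Theorem 13 (Solution-free stepsize).** Under Assumptions 3 and 4, let $K\ge1$ and take

$$\alpha_k=\frac{|f(x^k+ts_k)-f(x^k)|}{Mt},\qquad0<t\le\frac{\sqrt2\,\mu}{MR}\max\{\varepsilon,r_{K-1}\}.$$

Then $r_K\le\varepsilon$ whenever

$$K\ge\frac{4MR^2}{q\mu^2}\Big(\frac1\varepsilon-\frac1{r_0}\Big).$$

The earlier condition on $t$ has $r_{K-1}$ in place of the maximum. As El Bakkali El Kadi & Saadi (2025) point out for exact STP, that quantity is unknown before the run. Theorem 13 also permits the explicit choice $t=\sqrt2\mu\varepsilon/(MR)$.

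### 4.3 Strongly convex

**Theorem 14.** Under Assumption 5, take $\alpha_k=\frac\mu M\sqrt{2\lambda F_k}$. Then $r_K\le\varepsilon$ whenever

$$K\ge\frac M{q\lambda\mu^2}\log\frac{r_0}\varepsilon.$$

## 5 The final comparison

The source paper states its results through constants $0<C^1\le C^2\le1$. They carry an index $k$ there but do not depend on it. Under the normalization $\gamma_{\mathcal D}\le1$ used in its proofs, we may choose

$$q=C^1,\qquad M=\frac{C^2}{C^1}L.\tag{8}$$

With this substitution, **Theorem 11 gives its Theorem 16**, with the same stepsize and iteration count and without the upper restriction on $\varepsilon$. Likewise, Theorems 9(a), 9(b), 12, 13 and 14 give its Theorems 13, 15, 17, 18 and 19, respectively. For the norm in the last of these, see Appendix A.2.

We may also choose $M=L$. Table 1 shows the resulting gain.

| Oracle | $q=C^1$ | $C^2$ | $M$ in (8) | Factor with (8) | Factor with $M=L$ |
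|---|---|---|---|---|---|
| Constant | $p$ | $p$ | $L$ | $1/p$ | $1/p$ |
| Sigmoid | $1/2$ | $1/2$ | $L$ | $2$ | $2$ |
| Noisy sigmoid | $(1+e^{\delta+\sigma^2/2})^{-1}$ | $1$ | $L/q$ | $1/q^2$ | $1/q$ |

*Table 1: The factor by which the bounds in Theorems 11, 13 and 14 exceed those for the exact oracle. With $M=L$, their stepsizes require no knowledge of the noise.*

### 5.1 Why the proof is simpler

The earlier proof is also elementary. The saving is in the steps that are no longer needed.

For the noisy oracle, the source paper applies smoothness before averaging over the noise. The random probability then multiplies two terms of opposite signs. It must be separated from the direction, bounded below for one term and bounded above for the other. This produces two constants, and the loss in the upper bound makes a separate noise-free lemma necessary. We average while the probability still multiplies $G_k\ge0$. The separation, the upper bound, the second constant and the separate lemma all disappear.

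The earlier iteration counts use a pigeonhole argument on half of the run, a fixed-step summation, a perturbed geometric recursion, two recursions for $1/r_k$, and a linear contraction. Inequality (7) replaces the first two. Lemma 10 replaces the other four, with no contraction factor to check and no accumulated error to sum.

## References

Anonymous. Three-point method with zero-order oracle that inexactly and randomly compares function values. Manuscript under double-blind review, n.d.

E. H. Bergou, E. Gorbunov, and P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization*, 30(4):2726–2749, 2020.

E. M. Chayti, T. El Bakkali El Kadi, O. Saadi, and M. Jaggi. Stochastic optimization with random search. arXiv:2510.15610, 2025.

T. El Bakkali El Kadi, R. Bouftini, Q. Zhang, and O. Saadi. Noisy pairwise-comparison random search for smooth nonconvex optimization. arXiv:2601.21166, 2026.

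T. El Bakkali El Kadi and O. Saadi. On the almost sure convergence of the stochastic three points algorithm. In *ICLR*, 2025. arXiv:2501.13886.

E. Gorbunov, A. Bibi, O. Sener, E. H. Bergou, and P. Richtárik. A stochastic derivative free optimization method with momentum. In *ICLR*, 2020. arXiv:1905.13278.

D. Johannsen. *Random Combinatorial Structures and Randomized Search Heuristics*. PhD thesis, Universität des Saarlandes, 2010.

R. M. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36(2):225–253, 1988.

S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

J. Lengler. Drift analysis. In *Theory of Evolutionary Computation*. Springer, 2020. arXiv:1712.00964.

B. Mitavskiy, J. Rowe, and C. Cannings. Theoretical analysis of local search strategies to optimize network communication subject to preserving the total number of links. *International Journal of Intelligent Computing and Cybernetics*, 2(2):243–284, 2009.

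P. Richtárik and A. Mahran. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.

## A Appendix

### A.1 Proofs

The main theorem, for all three oracles, uses only Lemmas 7, 8 and 10.

**Proof of Lemma 7.** Use $G_k\ge0$, and then Jensen's inequality for the convex decreasing function $z\mapsto1/(1+z)$ on $z>0$:

$$\mathbb E[p_k\mid\mathcal H_k,s_k]\ge\mathbb E\Big[\frac1{1+e^{\delta+\xi_k}}\Bigm|\mathcal H_k,s_k\Big]\ge\frac1{1+e^{\delta+\sigma^2/2}}.\qquad\square$$

**Proof of Lemma 8.** The gain is nonnegative and determined by $(\mathcal H_k,s_k)$. So (3) and Assumption 6 give

$$r_k-r_{k+1}=\mathbb E[B_kG_k]\ge q\,\mathbb E[G_k].$$

Inequality (2), with the better sign in $h=\pm\alpha_ks_k$, gives $G_k\ge\alpha_kd_k-\frac L2\alpha_k^2\|s_k\|_2^2$. This proves (5). For (6), average over $s_k$ using (1) and $\gamma_{\mathcal D}L\le M$. $\square$

**Proof of Theorem 9.** Divide (6) by $q\alpha_k^3$. Since $r_k-r_{k+1}\ge0$ and $\alpha_k\ge\alpha_K$,

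$$\frac{\mu g_k}{\alpha_k^2}\le\frac{r_k-r_{k+1}}{q\alpha_K^3}+\frac M{2\alpha_k}.$$

Sum over $0\le k\le K$, use the Cauchy–Schwarz bound $\sum\alpha_k^{-1}\le\sqrt{NS}$, and divide by $S$. This is (7).

In case (a), $\alpha_K=\alpha_0/\sqrt N$ and $S\ge N^2/(2\alpha_0^2)$. In case (b), $S=N/\alpha_0^2$. The right side of (7) is therefore at most

$$\sqrt{\frac2N}\Big(\frac{\sqrt2\,r_0}{q\alpha_0}+\frac{M\alpha_0}2\Big)\qquad\text{and}\qquad\frac{r_0}{q\alpha_0N}+\frac{M\alpha_0}2,$$

respectively. Each is at most $\mu\varepsilon$ by hypothesis. $\square$

**Proof of Lemma 10.** Since $\varphi\le\varphi(r_k)$ on $[r_{k+1},r_k]$,

$$K\le\sum_{k<K}\frac{r_k-r_{k+1}}{\varphi(r_k)}\le\int_{r_K}^{r_0}\frac{du}{\varphi(u)}<\int_\varepsilon^{r_0}\frac{du}{\varphi(u)}.\qquad\square$$

**Proof of Theorem 11.** For any stepsizes, (3) keeps the iterates in the initial level set, so convexity gives

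$$F_k\le\langle\nabla f(x^k),x^k-x^*\rangle\le R\|\nabla f(x^k)\|_{\mathcal D}.\tag{9}$$

Put $T=MR^2/(q\mu^2\varepsilon)$. Substituting (9) and the stepsize into (6) gives $r_k-r_{k+1}\ge(r_k-\varepsilon/2)/T$. If $r_K>\varepsilon$, Lemma 10 yields

$$K<\int_\varepsilon^{r_0}\frac{T\,du}{u-\varepsilon/2}=T\log\Big(\frac{2r_0}\varepsilon-1\Big),$$

contrary to the choice of $K$. $\square$

**Proof of Theorem 12.** By (6) and (9), $r_k-r_{k+1}\ge a\,\mathbb E[F_k^2]\ge ar_k^2$, where $a>0$. If $r_K>\varepsilon$, Lemma 10 yields $K<\frac1a(\frac1\varepsilon-\frac1{r_0})$, a contradiction. $\square$

**Proof of Theorem 13.** Here $\gamma_{\mathcal D}=1$, so $L\le M$. Inequality (2) with $h=ts_k$ gives $|M\alpha_k-d_k|\le Mt/2$. Therefore

$$\alpha_kd_k-\tfrac L2\alpha_k^2\ge\frac{d_k^2-(M\alpha_k-d_k)^2}{2M}\ge\frac{d_k^2}{2M}-\frac{Mt^2}8.$$

By (1) and (9), $\mathbb E[d_k^2]\ge(\mathbb E[d_k])^2\ge\mu^2r_k^2/R^2$. Suppose that $r_K>\varepsilon$. For $k<K$, monotonicity gives $t\le\sqrt2\mu r_k/(MR)$, so (5) implies

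$$r_k-r_{k+1}\ge\frac{q\mu^2}{4MR^2}\,r_k^2.$$

Lemma 10 yields $K<\frac{4MR^2}{q\mu^2}(\frac1\varepsilon-\frac1{r_0})$, a contradiction. $\square$

**Proof of Theorem 14.** With $\rho=\|x^k-x^*\|_{\mathcal D}^*$, Assumption 5 gives

$$F_k\le\rho\|\nabla f(x^k)\|_{\mathcal D}-\tfrac\lambda2\rho^2\le\frac{\|\nabla f(x^k)\|_{\mathcal D}^2}{2\lambda}.$$

Thus $\mu\|\nabla f(x^k)\|_{\mathcal D}\ge M\alpha_k$, and (6) gives

$$r_k-r_{k+1}\ge\frac{qM}2\,\mathbb E[\alpha_k^2]=\frac{q\lambda\mu^2}M\,r_k.$$

If $r_K>\varepsilon$, Lemma 10 yields $K<\frac M{q\lambda\mu^2}\log\frac{r_0}\varepsilon$, a contradiction. $\square$

### A.2 Two hypotheses of the source paper

Both examples below use $n=1$, $f(x)=x^2/2$, $L=1$, $x^0=1$, $\varepsilon=1/4$ and the exact oracle, for which $C^1=C^2=1$.

**Normalization of the directions.** Bergou et al. (2020) adopt the convention $\gamma_{\mathcal D}=1$. The source paper uses $\gamma_{\mathcal D}\le1$ in its descent lemmas, although its Assumption 1 asks only that $\gamma_{\mathcal D}$ be positive and finite.

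The normalization cannot be omitted. Take $s=\pm12$, $\|\cdot\|_{\mathcal D}=|\cdot|$ and $\mu=R=1$. Its Theorem 16 prescribes the stepsize $1/4$, so the trial points are $4$ and $-2$. The method never moves, and $r_K=1/2>\varepsilon$ for all $K$. Our condition $M\ge\gamma_{\mathcal D}L$ covers every value of $\gamma_{\mathcal D}$. The product $\gamma_{\mathcal D}L$ also appears in Gorbunov et al. (2020).

**The norm in strong convexity.** The source paper defines strong convexity with $\|\cdot\|_{\mathcal D}$. Its proof uses $\|\nabla f(x)\|_{\mathcal D}^2\ge2\lambda(f(x)-f^*)$, which corresponds to the dual norm. Our Assumption 5 uses the dual norm, following Gorbunov et al. (2020).

The printed version fails for general norms. Take $s=\pm1$, $\|\cdot\|_{\mathcal D}=|\cdot|/2$, $\mu=2$ and $\lambda=4$. Its Theorem 19 prescribes the stepsize $4$, so the trial points are $5$ and $-3$. Again the method never moves.

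If $\|x\|_2\le C\|x\|_{\mathcal D}$ for all $x$, then $\|x\|_{\mathcal D}^*\le C\|x\|_2\le C^2\|x\|_{\mathcal D}$. The printed assumption therefore implies Assumption 5 with $\lambda/C^4$ in place of $\lambda$. The two distributions listed in the source paper have the norms $\|\cdot\|_2$ and $\|\cdot\|_1$. For both we may take $C=1$, so Theorem 14 gives its Theorem 19 exactly as printed.
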